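# Sign Stabilization of Linearly Convergent Reweighted ℓ₁ Minimization without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

## Abstract

With a fixed smoothing parameter, the iteratively reweighted ℓ₁ minimization algorithm (IRL1) for the ℓ₂-ℓ_p problem is known to settle on one support when its limit satisfies strict complementarity. We ask whether the support can change forever when this condition fails. We prove that the signs of the iterates are eventually constant whenever the iterates converge linearly, with no assumption on the matrix or on the limit. The final support may be larger than the support of the limit, and the exact convergence rate is an eigenvalue associated with it. For sublinear convergence we prove stabilization when all critical directions at the limit are strictly complementary; the remaining sublinear case is left open. The result can fail if the ℓ_p weights are replaced by weights that are only $C^\infty$. The same analysis shows that iterative soft thresholding for the Lasso has eventually constant signs for all data, if its constant step size is below the inverse Lipschitz constant of the gradient. This bound on the step size cannot be enlarged.

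**Keywords.** ℓ_p minimization, reweighted ℓ₁ algorithm, finite identification, strict complementarity, a posteriori error estimate.

**AMS subject classification 2020.** 90C26, 90C33, 65K10

## 1 Introduction

Reweighted ℓ₁ methods [2] are a standard way of computing sparse solutions of

$$\min_{x\in R^n} f(x):=\|Ax-b\|^2+\lambda\sum_{i=1}^n(|x_i|+\varepsilon)^p,\qquad 0<p<1, \tag{1.1}$$

where $A=[a_1,\dots,a_n]\in R^{m\times n}$, $b\in R^m$ and $\lambda,\varepsilon>0$. The IRL1 studied by Chen and Zhou [4] is

$$x^{k+1}\in\arg\min_{x\in R^n}\ \|Ax-b\|^2+\lambda\sum_{i=1}^n w(|x_i^k|)\,|x_i|,\qquad w(t)=p(t+\varepsilon)^{p-1}. \tag{1.2}$$

We allow any choice of minimizer in (1.2). Convergence of $\{x^k\}$ to a point $x^*$ is a hypothesis throughout, since the journal version of [4] asserts in general only that accumulation points are stationary.

Let $S$ be the support of $x^*$. For a local minimizer $x^*$, a small $\varepsilon$ and a sufficiently well conditioned $A_S$, Theorem 2.3 of [4] gives

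$$\|x_S^k-x_S^*\|\le\gamma_1\|x_S^k-x_S^{k+1}\|+\gamma_2\|x_{S^C}^{k+1}\|, \tag{1.3}$$

together with a contraction estimate that has a remainder of the same form. The remainders are removed there by supposing that $S$ is known. This raises a question about the entries in the remainder. *Must each of them eventually stay zero or stay nonzero, or can it enter and leave the support infinitely often?*

Put $y^*=2A^T(b-Ax^*)$ and

$$E=\{\,i\ :\ |y_i^*|=\lambda w(|x_i^*|)\,\}\supset S. \tag{1.4}$$

Strict complementarity means $E=S$. Under this condition finite identification of the support is classical [1, 8, 12], and local analyses of first order methods usually assume it [12, 17, 18]. Without it, the available results place the support of $x^k$ between $S$ and $E$ [6, 7], but do not say that it stops changing. Wang, Zeng and Wang [19] obtain stable signs for an IRL1 in which $\varepsilon$ tends to zero. Their proof uses weights that become arbitrarily large, which does not happen in (1.2). Non-Zeno theorems for complementarity systems [16] exclude infinitely many switches in a bounded time interval, whereas our question concerns an unbounded one.

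In this paper we prove that $\operatorname{sign}(x^k)$ is eventually constant whenever $x^k$ converges linearly (Theorem 3.1). The set $E\setminus S$ is arbitrary, the subproblems may have several solutions, and $x^*$ may be a saddle point. Unless the iteration terminates, the error is then $\mu^kv$ up to exponentially smaller terms, where $(\mu,v)$ is an eigenpair on the final support. This gives a computable and asymptotically exact form of (1.3) (Theorem 3.2). The hypothesis of linear convergence holds at every local minimizer with quadratic growth, and at every local minimizer when $\varepsilon$ is below an explicit threshold.

The analysis extends to the proximal IRL1 [13, 21] and to iterative soft thresholding [5]. Three examples show which of the hypotheses are needed. We do not settle one case, namely sublinear convergence along a critical direction that itself violates strict complementarity.

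The proof compares exponential scales. We suppose that some coordinates switch forever and consider the scale at which they first appear. An energy argument, modeled on the monotonicity formulas of Weiss [20] and Monneau [14] for the obstacle problem, excludes every positive exponential scale. The Noetherian property of analytic germs excludes faster decay.

We use the following notation. The norm $\|\cdot\|$ is Euclidean, and $\|u\|_D^2=u^TDu$. The growth rate of a sequence is

$$\operatorname{gr}(s)=\limsup_{k\to\infty}\|s^k\|^{1/k}.$$

We say that $x^k$ converges linearly if $\operatorname{gr}(x^k-x^*)<1$, which includes finite termination. An *exponential polynomial* is a finite sum $\sum_\nu\nu^kP_\nu(k)$ with bases $\nu>0$ and polynomials $P_\nu$. Its growth rate is the largest base with $P_\nu\ne0$. The positive constants $C$ and $\kappa$ may change from line to line, and relations involving $k$ are meant for all sufficiently large $k$.

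## 2 Sign analysis of a complementarity iteration

Let $\{1,\dots,N\}$ be partitioned into sets $F$ and $J$. We call $(u,z)$ a *complementary pair* if

$$z_F=0,\qquad u_J\ge0,\qquad z_J\ge0,\qquad u^Tz=0.$$

Any two complementary pairs $(u,z)$ and $(u',z')$ satisfy $z^Tu'\ge0$. In this section we study sequences of complementary pairs with

$$Qu^{k+1}-g(u^k)=z^{k+1},\qquad u^k\to0. \tag{2.1}$$

Here $Q$ is symmetric positive semidefinite, $g$ is real analytic near $0$, $g(0)=0$, and $D=g'(0)$ is symmetric positive definite.

**Lemma 2.1.** *Let $Qh^{k+1}-Dh^k=Y^k+e^k$, where $Y$ is an exponential polynomial and $\operatorname{gr}(e)\le\sigma$ with $\sigma>0$. Then $h$ is the sum of an exponential polynomial and a sequence of growth rate at most $\sigma$. If $Y=0$, the exponential polynomial is a sum of terms $\nu^kv$ with $\nu Qv=Dv$.*

**Proof** Simultaneous diagonalization of $Q$ and $D$ reduces the equation to $qh^{k+1}-h^k=Y^k+e^k$ with a scalar $q\ge0$. The case $q=0$ is trivial. For $q>0$, the equation with right side $Y$ has an exponential polynomial solution, which we subtract. Shifting the index if necessary, we obtain

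$$h^k=q^{-k}h^0+\sum_{l<k}q^{l-k}e^l\quad\text{if }1/q\le\sigma,\qquad h^k=\alpha q^{-k}-\sum_{l\ge k}q^{l-k}e^l\quad\text{if }1/q>\sigma,$$

where $\alpha$ is a constant. Every term other than $\alpha q^{-k}$ has growth rate at most $\sigma$. □

**Lemma 2.2.** *Let $B\succeq0$ and $D'\succeq D/2$ be symmetric, and let $W(\xi)=\frac12\xi^T(B-D')\xi-c^T\xi$. If two complementary pairs $(\xi,\omega)$ and $(\xi',\omega')$ satisfy $B\xi'-D'\xi=\omega'+c+e$, then*

$$W(\xi')\le W(\xi)-\kappa\|\xi'-\xi\|^2+C\|e\|^2,$$

*where $\kappa$ and $C$ depend only on $D$.*

**Proof** For $\Delta=\xi'-\xi$ we have

$$W(\xi')-W(\xi)=\Delta^T(\omega'+e)-\tfrac12\Delta^T(B+D')\Delta.$$

Now use $\Delta^T\omega'=-\xi^T\omega'\le0$ and Young's inequality. □

The next lemma is a form of the standard error bound for piecewise quadratic functions; compare [11].

**Lemma 2.3.** *Let $H$ be symmetric and $W(\xi)=\frac12\xi^TH\xi-c^T\xi$. There are a finite set $\Gamma\subset R$ and constants $\delta,C>0$ with the following property. If $(\xi,\omega)$ is a complementary pair and $r=H\xi-c-\omega$ satisfies $\|r\|\le\delta$, then*

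$$\operatorname{dist}(W(\xi),\Gamma)\le C\|r\|^2.$$

*If $c=0$, then $|W(\xi)|\le C\|r\|^2$ without restriction on $r$.*

**Proof** Let $I=F\cup\{i\in J:\xi_i>0\}$. Then $r_I=H_{II}\xi_I-c_I$. If $c_I$ is not in the range of $H_{II}$, then $\|r\|$ is at least the distance from $c_I$ to that range. We take $\delta$ smaller than these finitely many positive distances. Otherwise,

$$W(\xi)=-\tfrac12c_I^TH_{II}^+c_I+\tfrac12r_I^TH_{II}^+r_I,$$

where $H_{II}^+$ is the pseudoinverse. Both assertions follow. □

Resonances between exponential scales produce polynomial forcing terms. The following lemma, which is the main step, deals with them.

**Lemma 2.4.** *Let $B\succeq0$ be symmetric, let $P$ be a vector polynomial, and let complementary pairs $(\eta^k,\zeta^k)$ satisfy*

$$B\eta^{k+1}-D\eta^k=\zeta^{k+1}+P(k)+e^k,\qquad \operatorname{gr}(e)<1. \tag{2.2}$$

*(1) If $\operatorname{gr}(\eta)\le1$, then $\eta^k$ grows at most polynomially.*

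*(2) Let $a\ge0$ be an integer with $\deg P\le a$ and $\eta^k=o(k^{a+1})$. Then $\eta^k/k^a$ converges to a vector $v$. If $a=0$, the convergence is linear.*

**Proof** Put $H=B-D$.

To prove (1), choose $j\ge0$ with $P(k)+e^k=O(k^j)$, and let $T_k=-\frac12(\eta^k)^TH\eta^k$. Lemma 2.2 gives

$$T_{k+1}-T_k\ge\kappa\|\eta^{k+1}-\eta^k\|^2-Ck^{2j}. \tag{2.3}$$

Since $H\eta^{k+1}-\zeta^{k+1}=P(k)+e^k-D(\eta^{k+1}-\eta^k)$, Lemma 2.3 gives

$$T_{k+1}\le C(\|\eta^{k+1}-\eta^k\|^2+k^{2j}).$$

Together these imply $T_k\le(1-\kappa)T_{k+1}+Ck^{2j}$ with $0<\kappa<1$. Iterating and using $\operatorname{gr}(T)\le1$, we get $T_k\le Ck^{2j}$. Summing (2.3) now shows that $\sum_{l<k}\|\eta^{l+1}-\eta^l\|^2=O(k^{2j+1})$. By the Cauchy–Schwarz inequality, $\eta^k=O(k^{j+1})$.

We prove (2) in four steps.

*Step 1: rescaling.* Let $\pi_k=(k-1)(k-2)\cdots(k-a)$, with $\pi_k=1$ if $a=0$. Put $\xi^k=\eta^k/\pi_k$, $\omega^k=\zeta^k/\pi_k$ and $\Delta^k=\xi^{k+1}-\xi^k$. Then $\xi^k=o(k)$. Dividing (2.2) by $\pi_{k+1}$ gives

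$$B\xi^{k+1}-\Big(1-\frac ak\Big)D\xi^k=\omega^{k+1}+c+\frac{c'}k+\bar e^k,\qquad \bar e^k=O(k^{-2}),$$

for constant vectors $c$ and $c'$. If $a=0$, then $c'=0$ and $\bar e=e$. Define

$$W(\xi)=\tfrac12\xi^TH\xi-c^T\xi,\qquad V(\xi)=\tfrac a2\|\xi\|_D^2-c'^T\xi.$$

The function $V$ is either zero or strongly convex. In both cases it is bounded below and $\|\nabla V\|^2\le C(V-\inf V)$. By Lemma 2.2,

$$W(\xi^{k+1})+\frac{V(\xi^{k+1})}k\le W(\xi^k)+\frac{V(\xi^k)}k-\kappa\|\Delta^k\|^2+C\|\bar e^k\|^2. \tag{2.4}$$

The rescaled equation can also be written as

$$r^k:=H\xi^{k+1}-c-\omega^{k+1}=-D\Delta^k-\frac{\nabla V(\xi^k)}k+\bar e^k. \tag{2.5}$$

In particular, $r^k=-D\Delta^k+o(1)$.

*Step 2: convergence of the energy.* Let $U_k=W(\xi^k)+V(\xi^k)/k$. From (2.4),

$$U_{k+1}\le U_k-\kappa\|\Delta^k\|^2-\frac{V(\xi^{k+1})-\inf V}{k(k+1)}+\frac C{k^2}. \tag{2.6}$$

Thus $U_k$ either converges or tends to $-\infty$.

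Suppose that $U_k\to-\infty$. Then $W(\xi^k)\to-\infty$, so $\|r^k\|>\delta$ by Lemma 2.3. Hence $\|\Delta^k\|$ is bounded away from zero, and $\|r^k\|+\|c\|\le C\|\Delta^k\|$. The identity $2W(\xi^{k+1})=(r^k-c)^T\xi^{k+1}$ gives $-U_{k+1}\le o(k)\|\Delta^k\|$. By (2.6),

$$U_k-U_{k+1}\ge\kappa\|\Delta^k\|\ge\frac3k(-U_{k+1}).$$

It follows that $-U_k\ge\kappa k^3$. This contradicts $-U_k\le-W(\xi^k)+C/k=o(k^2)$.

Therefore $U_k$ converges. By (2.6) and (2.5), both $\sum\|\Delta^k\|^2$ and $\sum\|r^k\|^2$ are finite. Moreover,

$$W(\xi^{k+1})-W(\xi^k)=(r^k+\omega^{k+1})^T\Delta^k-\tfrac12(\Delta^k)^TH\Delta^k\le o(1).$$

By Lemma 2.3, $\operatorname{dist}(W(\xi^k),\Gamma)\to0$. The point of $\Gamma$ nearest to $W(\xi^k)$ is thus eventually nonincreasing, and so it is eventually a constant $\gamma$. We obtain

$$|W(\xi^{k+1})-\gamma|\le C\|r^k\|^2,\qquad \sum_k|W(\xi^k)-\gamma|<\infty. \tag{2.7}$$

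*Step 3: the case $a=0$.* Choose $\theta\in(0,1)$ with $\|e^k\|^2\le\theta^k$, and let $G_k=W(\xi^k)-\gamma+C_1\theta^k$. For a sufficiently large $C_1$, relations (2.4), (2.5) and (2.7) give

$$G_k-G_{k+1}\ge\kappa(\|\Delta^k\|^2+\theta^k),\qquad G_{k+1}\le C(\|\Delta^k\|^2+\theta^k).$$

Since $G_k\to0$, it decreases to zero geometrically. Hence $\|\Delta^k\|$ is geometrically small, and $\xi^k$ converges linearly.

*Step 4: the case $a\ge1$.* Let $M_k=k(W(\xi^k)-\gamma)+V(\xi^k)$. Multiplying (2.4) by $k$, we find

$$M_{k+1}\le M_k+|W(\xi^{k+1})-\gamma|+Ck^{-3}.$$

By (2.7), $M_k$ has a limit $M\in[-\infty,\infty)$, and $k|W(\xi^k)-\gamma|\to0$ along a subsequence. Along this subsequence $V(\xi^k)\to M$. As $V$ is coercive, $M$ is finite and a further subsequence of $\xi^k$ converges to a point $v$. We have $V(v)=M$ and $W(v)=\gamma$. With $\omega^*=Hv-c$, the pair $(v,\omega^*)$ is complementary.

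Put $d^k=\xi^k-v$ and $s_k=\|d^k\|_D^2$. Note that $\omega^{k+1}-\omega^*=Hd^{k+1}-r^k$. Hence there is $\sigma_0>0$ such that, for large $k$ with $s_{k+1}\le\sigma_0$ and for $i\in J$,

$$v_i>0\ \Rightarrow\ \xi_i^{k+1}>0,\qquad \omega_i^*>0\ \Rightarrow\ \omega_i^{k+1}>0.$$

For such $k$, the vector $d^{k+1}$ is orthogonal to $\omega^{k+1}$ and to $\omega^*$. Consequently

$$(d^{k+1})^Tr^k=(d^{k+1})^THd^{k+1}=2(W(\xi^{k+1})-\gamma).$$

We also have $s_{k+1}-s_k\le2(d^{k+1})^TD\Delta^k$ and

$$(d^{k+1})^T\nabla V(\xi^{k+1})=\tfrac a2s_{k+1}+M_{k+1}-M-(k+1)(W(\xi^{k+1})-\gamma).$$

Multiply (2.5) by $d^{k+1}$ and use $\nabla V(\xi^k)=\nabla V(\xi^{k+1})-aD\Delta^k$. Whenever $s_{k+1}\le\sigma_0$, this yields

$$s_{k+1}-s_k\le-\frac{as_{k+1}+2(M_{k+1}-M)}k+\beta_k, \tag{2.8}$$

where

$$\beta_k=C\Big(|W(\xi^{k+1})-\gamma|+\frac{\|\Delta^k\|}k+\frac1{k^2}\Big)$$

is summable.

Fix $0<\sigma<\sigma_0/4$. Choose $k_0$ in the subsequence so large that $s_{k_0}\le\sigma$, $\sum_{k\ge k_0}\beta_k\le\sigma$, and $2|M_{k+1}-M|\le\sigma$ for $k\ge k_0$. Since $\Delta^k\to0$, we may also require that $s_k\le2\sigma$ implies $s_{k+1}\le\sigma_0$ for $k\ge k_0$.

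As long as $s_k\le2\sigma$, inequality (2.8) shows that either $s_{k+1}\le\sigma$ or $s_{k+1}\le s_k+\beta_k$. By induction,

$$s_k\le\sigma+\sum_{k_0\le l<k}\beta_l\le2\sigma\qquad\text{for all }k\ge k_0.$$

As $\sigma$ is arbitrarily small, $\xi^k\to v$. □

**Lemma 2.5.** *Suppose that (2.2) holds and $\operatorname{gr}(\eta)\le1$. Suppose also that, for every $i\in J$, each of the sequences $\eta_i^k$ and $\zeta_i^k$ vanishes infinitely often. Then $\operatorname{gr}(\eta_J)<1$ and $\operatorname{gr}(\zeta)<1$.*

**Proof** By Lemma 2.4(1), the hypotheses of Lemma 2.4(2) hold for some $a$. Then $\eta^k/k^a\to v$ and $\zeta^k/k^a\to(B-D)v-c$, where $c$ is the coefficient of $k^a$ in $P$. The vanishing assumption and $\zeta_F=0$ force

$$v_J=0,\qquad (B-D)v=c.$$

If $a\ge1$, replace $\eta^k$ by $\eta^k-k^av$. This leaves $\eta_J^k$ and $\zeta^k$ unchanged and preserves complementarity. The new sequence is $o(k^a)$ and satisfies (2.2) with the polynomial $P(k)-(k+1)^aBv+k^aDv$, whose degree is at most $a-1$.

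Repeating this, we reach $a=0$. Then $\operatorname{gr}(\eta-v)<1$, and the conclusion follows from $v_J=0$ and

$$\zeta^{k+1}=B(\eta^{k+1}-v)-D(\eta^k-v)-e^k.\qquad\square$$

For faster than exponential decay we use the fact that every ideal in the ring of real analytic germs at $0\in R^N$ is finitely generated [15].

**Lemma 2.6.** *If (2.1) holds and $\operatorname{gr}(u_J)=\operatorname{gr}(z)=0$, then $u_J^k=0$ for all large $k$.*

**Proof** Near $0$, the map $g$ has an analytic inverse, which is Lipschitz and strongly monotone. Put $\Phi(u)=g^{-1}(Qu)$. Since $u^k=g^{-1}(Qu^{k+1}-z^{k+1})$, we have

$$\|\Phi(u^{k+1})-u^k\|\le C\|z^{k+1}\|,\qquad (z^{k+1})^T(\Phi(u^{k+1})-u^k)\ge\kappa\|z^{k+1}\|^2. \tag{2.9}$$

As $(z^{k+1})^Tu^k\ge0$ and $z_F^{k+1}=0$, the second inequality implies

$$\|z^{k+1}\|\le C\|\Phi_J(u^{k+1})\|. \tag{2.10}$$

Let $\mathcal I$ be the ideal of analytic germs $\varphi$ with $\operatorname{gr}(\varphi(u^k))=0$. It contains the coordinate functions $u_i$, $i\in J$. By the first inequality in (2.9), $\varphi\in\mathcal I$ implies $\varphi\circ\Phi\in\mathcal I$. In particular, $\Phi_i\in\mathcal I$ for $i\in J$.

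Let $\varphi_1,\dots,\varphi_l$ generate $\mathcal I$, and put $t_k=\sum_j|\varphi_j(u^k)|$. Every $\psi\in\mathcal I$ satisfies $|\psi(u^k)|\le C_\psi t_k$ for large $k$. Hence (2.9) and (2.10) give

$$t_k\le\sum_j|\varphi_j(\Phi(u^{k+1}))|+C\|\Phi_J(u^{k+1})\|\le Ct_{k+1}$$

for all $k$ beyond some $k_0$. Since $\operatorname{gr}(t)=0$, this is possible only if $t_k=0$ for all $k\ge k_0$. Thus $u_J^k=0$ for large $k$. □

**Theorem 2.1.** *If (2.1) holds and $\operatorname{gr}(u)<1$, then for every $i\in J$ the sequence $u_i^k$ is either eventually zero or eventually positive.*

**Proof** Delete the coordinates in $J$ that are eventually zero, together with their equations. Transfer the eventually positive ones to $F$. The reduced system again has the form (2.1), with principal submatrices of $Q$ and $D$.

Suppose that $J$ is still nonempty. For each $i\in J$, the sequence $u_i^k$ is zero infinitely often and positive infinitely often. Hence $z_i^k$ is also zero infinitely often. Put

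$$\theta=\operatorname{gr}(u)<1,\qquad \mu=\max\{\operatorname{gr}(u_J),\operatorname{gr}(z)\}.$$

Then $\mu\le\theta$ by (2.1), and $\mu>0$ by Lemma 2.6.

Suppose that $u=\bar u+h$, where $\bar u$ is an exponential polynomial, $\operatorname{gr}(h)\le\sigma$ and $\mu\le\sigma\le\theta$. This holds initially with $\bar u=0$ and $\sigma=\theta$. We have $\operatorname{gr}(\bar u)\le\theta$ and

$$g(u^k)=g(\bar u^k)+Dh^k+O\big((\|\bar u^k\|+\|h^k\|)\|h^k\|\big).$$

Replacing $g(\bar u^k)$ by a Taylor polynomial of sufficiently high degree, we obtain

$$Qh^{k+1}-Dh^k=z^{k+1}+Y^k+e^k,\qquad \operatorname{gr}(e)\le\theta\sigma, \tag{2.11}$$

where $Y$ is an exponential polynomial. Lemma 2.1 gives a new decomposition in which $\sigma$ is replaced by $\max\{\theta\sigma,\mu\}$. After finitely many repetitions, $\sigma=\mu$.

Move all terms of $\bar u$ with base at most $\mu$ into $h$. The sequence $\bar u_J=u_J-h_J$ has growth rate at most $\mu$, so now $\bar u_J=0$. Hence $h_J=u_J$, and the pairs $(h^k,z^k)$ are complementary.

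For this decomposition (2.11) holds with $\sigma=\mu$, and it shows that $\operatorname{gr}(Y)\le\mu$. Therefore $Y^k$ equals $\mu^kP(k)$ plus terms with smaller bases, for some polynomial $P$. Dividing (2.11) by $\mu^k$ gives (2.2) with

$$B=\mu Q,\qquad \eta^k=\mu^{-k}h^k,\qquad \zeta^{k+1}=\mu^{-k}z^{k+1}.$$

Lemma 2.5 yields $\operatorname{gr}(u_J)<\mu$ and $\operatorname{gr}(z)<\mu$, contrary to the definition of $\mu$. □

## 3 Final support of the IRL1

Let $\{x^k\}$ be generated by (1.2) and converge to $x^*$. For $i,j\in E$ put $s_i=\operatorname{sign}(y_i^*)$ and

$$Q_{ij}=2s_is_ja_i^Ta_j,\qquad D=\operatorname{diag}\big(\lambda p(1-p)(|x_i^*|+\varepsilon)^{p-2}\big)_{i\in E},\qquad H=Q-D.$$

Complementary pairs in $R^E$ refer to the partition $F=S$, $J=E\setminus S$.

**Lemma 3.1.** *For large $k$, we have $x_i^k=0$ for $i\notin E$ and $s_ix_i^k\ge0$ for $i\in E$. The vectors $u^k=(s_i(x_i^k-x_i^*))_{i\in E}$ satisfy (2.1) with the matrices $Q$ and $D$ above. Moreover, if $x_i=x_i^*+s_iu_i$ on $E$ and $x_i=0$ elsewhere, where $u$ is small and $u_J\ge0$, then*

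$$f(x)-f(x^*)=\tfrac12u^THu+O(\|u\|^3). \tag{3.1}$$

**Proof** Let $y^k=2A^T(b-Ax^k)$. The optimality conditions of (1.2) are

$$|y_i^{k+1}|\le\lambda w(|x_i^k|),\qquad y_i^{k+1}=\lambda w(|x_i^k|)\operatorname{sign}(x_i^{k+1})\quad\text{if }x_i^{k+1}\ne0. \tag{3.2}$$

Since $y^k\to y^*$, they imply $S\subset E$ and the first assertion. For $i\in E$ define

$$z_i^{k+1}=\lambda w(|x_i^k|)-s_iy_i^{k+1},\qquad g_i(u)=\lambda w(|x_i^*|)-\lambda w(|x_i^*|+u_i).$$

The pairs $(u^k,z^k)$ are complementary by (3.2). The identity

$$s_iy_i^{k+1}=\lambda w(|x_i^*|)-(Qu^{k+1})_i$$

gives (2.1). The map $g$ is analytic near $0$ because $\varepsilon>0$, and $g'(0)=D$. Finally, (3.1) is Taylor's formula, in which the linear terms cancel by (1.4). □

**Definition 3.1.** *A nonzero vector $v\in R^E$ is a critical direction if $(v,Hv)$ is a complementary pair. It is strict if $v_i+(Hv)_i>0$ for all $i\in E\setminus S$.*

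A critical direction satisfies $H_{II}v_I=0$ for $I=S\cup\{i:v_i\ne0\}$. Hence there is none if $H_{II}$ is nonsingular for every nonempty $I$ with $S\subset I\subset E$.

The next lemma adapts the Rayleigh quotient argument for the power method.

**Lemma 3.2.** *Either $x^k=x^*$ for all large $k$, or $u^k\ne0$ for all large $k$ and*

$$u^{k+1}=\mu u^k+o(\|u^k\|)$$

*for some $\mu\in(0,1]$. If $\mu=1$, every accumulation point of $u^k/\|u^k\|$ is a critical direction.*

**Proof** Since $(t+\varepsilon)^p$ is strictly concave, $f(x^{k+1})\le f(x^k)$, with equality only if $|x^{k+1}|=|x^k|$ [4, Lemma 2.2]. Hence $f(x^k)\ge f(x^*)$, and if $u^k=0$ for one large $k$, then all later $u^k$ vanish.

Suppose that $u^k\ne0$ for large $k$. The numbers $R_k=(u^k)^TQu^k/\|u^k\|_D^2$ are bounded, and $R_k\ge1-o(1)$ by (3.1). Put

$$\xi=\frac{u^k}{\|u^k\|_D},\qquad \xi'=\frac{R_ku^{k+1}}{\|u^k\|_D},\qquad \omega'=\frac{R_kz^{k+1}}{\|u^k\|_D}.$$

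Then $Q\xi'-R_kD\xi=\omega'+o(1)$. Multiplying by $\xi'$ and using $\xi'^TQ\xi'=R_{k+1}\|\xi'\|_D^2$ shows that $\|\xi'\|\le C$. Multiplying by $\xi$ shows that $\|\xi'\|\ge\kappa$. Lemma 2.2 with $D'=R_kD$ therefore gives

$$R_{k+1}-R_k\le-\kappa\|\xi'-\xi\|^2+o(1). \tag{3.3}$$

Let $\Lambda$ be the finite set of roots of the polynomials $R\mapsto\det(Q_{II}-RD_{II})$, $\emptyset\ne I\subset E$. Suppose that, along a subsequence, $\xi'-\xi\to0$, $\xi\to v$ and $R_k\to R$. Then $(v,Qv-RDv)$ is complementary and $v\neq0$, so $R\in\Lambda$.

It follows that $R_k\le t<R_{k+1}$ cannot occur infinitely often for a number $t\notin\Lambda$. Indeed, along such indices (3.3) would give $\xi'-\xi\to0$ and $R_k\to t$. Hence $R_k$ converges to some $R\ge1$, and (3.3) gives $\xi'-\xi\to0$. Both assertions follow, with $\mu=1/R$. □

**Theorem 3.1.** *Let $\{x^k\}$ be generated by (1.2) and converge to $x^*$. Suppose that one of the following conditions holds.*

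*(1) The convergence is linear. This is always the case when there is no critical direction.*

*(2) Every critical direction is strict.*

*Then there is a set $I$ with $S\subset I\subset E$ such that, for all large $k$,*

$$\operatorname{sign}(x_i^k)=s_i\quad(i\in I),\qquad x_i^k=0\quad(i\notin I).$$

**Proof** If there is no critical direction, Lemma 3.2 gives linear convergence. Under (1), the conclusion follows from Lemma 3.1 and Theorem 2.1.

Under (2), it remains to consider $\mu=1$ in Lemma 3.2. Then (2.1) gives $z^k=Hu^k+o(\|u^k\|)$. By compactness and strictness, there is $\delta>0$ with $u_i^k+z_i^k\ge\delta\|u^k\|$ for all $i\in J$ and all large $k$. One of $u_i^k$ and $z_i^k$ is zero, so $u_i^k/\|u^k\|$ is either $0$ or at least $\delta$. Its successive differences tend to zero by Lemma 3.2. Hence the same alternative holds for all large $k$. □

We now use the final support to determine the error.

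**Theorem 3.2.** *Suppose that $\{x^k\}$ converges linearly to $x^*$ and is not eventually constant. Let $I$ be its final support. There are numbers $0<\rho<\mu<1$ and a vector $v\ne0$ supported in $I$ such that*

$$x^k-x^*=\mu^kv+O(\rho^k),\qquad D_{II}v_I=2\mu A_I^TA_Iv_I.$$

*In particular, $\mu_k=\|x^{k+1}-x^k\|/\|x^k-x^{k-1}\|$ converges to $\mu$, and*

$$\|x^k-x^*\|=(1+o(1))\,\frac{\|x^{k+1}-x^k\|}{1-\mu_k}. \tag{3.4}$$

**Proof** By Lemma 3.2, $\mu=\operatorname{gr}(u)\in(0,1)$. For large $k$ we have $z_I^k=0$, and $u^k$ is supported in $I$. Hence $Q_{II}u_I^{k+1}-D_{II}u_I^k$ has growth rate at most $\mu^2$.

By Lemma 2.1, $u_I^k$ is a finite sum of terms $\nu^kv_\nu$ with $\nu Q_{II}v_\nu=D_{II}v_\nu$, plus a sequence of growth rate at most $\mu^2$. The largest base with $v_\nu\ne0$ must be $\mu$. Restoring the signs $s_i$ gives the expansion, and (3.4) follows from it. □

For $A\ne0$, let

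$$L=\Big(\frac{\lambda p(1-p)}{2\max_i\|a_i\|^2}\Big)^{\frac1{2-p}}$$

be the lower bound of Chen, Xu and Ye [3]. (It is printed in [4] without the factor $2$.)

**Corollary 3.1.** *Suppose that $\{x^k\}$ converges to a local minimizer $x^*$ of (1.1). The signs of $x^k$ are eventually constant in each of the following cases.*

*(1) $f(x)\ge f(x^*)+\kappa\|x-x^*\|^2$ near $x^*$.*

*(2) $\varepsilon<L$.*

*(3) $|E\setminus S|\le1$.*

*In cases (1) and (2) the convergence is linear. In case (2) the final support is $S$, so the remainder in (1.3) eventually vanishes.*

**Proof** A critical direction satisfies $v^THv=0$. In case (1) this is excluded by (3.1).

Next we show that $H_{SS}$ has no nonzero null vector. The corresponding fact for $\varepsilon=0$ is due to Hu, Li, Meng and Yang [9]. If $v$ were such a vector and $x(t)=x^*+t\sum_{i\in S}s_iv_ie_i$, with $e_i$ the coordinate vectors, then

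$$f(x(t))+f(x(-t))-2f(x^*)=\frac{\lambda t^4}{12}\sum_{i\in S}w'''(|x_i^*|)v_i^4+O(t^6).$$

Since $w'''<0$, this contradicts local minimality. Thus every critical direction has $v_J\ne0$. In case (3) it is therefore strict.

In case (2), any $i\in E\setminus S$ would have

$$H_{ii}=2\|a_i\|^2-\lambda p(1-p)\varepsilon^{p-2}<0,$$

contrary to (3.1) and local minimality. Hence $E=S$, and there is no critical direction. Theorem 3.1 completes the proof. □

**Example 3.1.** *The final support need not be $S$.* Let $A$ be the identity, $b_i=\lambda w(0)/2$ and $\varepsilon\ge L$. Then $x_i^{k+1}=\psi(|x_i^k|)$, where $\psi(t)=\frac\lambda2(w(0)-w(t))$. This function is increasing and strictly concave, with $\psi(0)=0$ and $\psi'(0)=(L/\varepsilon)^{2-p}\le1$.

Every sequence therefore converges to $x^*=0$, which is consequently a global minimizer. The convergence is linear if $\varepsilon>L$. However, all iterates have the support of $x^0$. Every set between $S$ and $E$ thus occurs as a final support, and the threshold $L$ for identifying $S$ is sharp.

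**Example 3.2.** *Analyticity of $w$ cannot be replaced by infinite differentiability.* Let $n=3$, $\lambda=1$, $q=(1,-1,1)^T$ and $Q=2I_3+qq^T$. Let $\tau_k=2^{-k^2}$ for even $k$ and $\tau_k=0$ for odd $k$, and put

$$u^k=(2^{-k}+\tau_{k-1}-3\tau_k,\ \ 2^{-k},\ \ \tau_k)^T.$$

The sequence $\delta^k=Qu^{k+1}-u^k$ satisfies $\delta_3^k=0$ and $\operatorname{gr}(\delta)=0$. Take a smooth function $\chi$ supported in $[-1/8,1/8]$ with $\chi(0)=1$, and define

$$g_i(t)=t+\sum_{k\ge k_0}\delta_i^k\,\chi\big(2^k(t-u_i^k)\big).$$

For large $k_0$ the summands have disjoint supports. The functions $g_i$ are then $C^\infty$, with $g_i(0)=0$, $g_i'(0)=1$, $g_i'>0$ and $g_i(u_i^k)=(Qu^{k+1})_i$.

Let $x^*=(1,2,0)^T$. Choose a positive, strictly decreasing $C^\infty$ weight $w$ with $w(x_i^*+t)=w(x_i^*)-g_i(t)$ for small $t$. Choose a square matrix $A$ with $2A^TA=Q$, and choose $b$ so that $y_i^*=w(x_i^*)$ for all $i$.

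By (3.2), for large $k$ the points $x^k=x^*+u^k$ are the iterates of the IRL1 with weight $w$. They converge linearly, and $H=I_3+qq^T$ is positive definite. Nevertheless, $x_3^k=0$ exactly when $k$ is odd.

Theorem 2.1 also applies to the proximal iteration

$$x^{k+1}=\arg\min_{x\in R^n}\ \nabla\ell(x^k)^Tx+\frac\beta2\|x-x^k\|^2+\lambda\sum_{i=1}^nw(|x_i^k|)\,|x_i|,\qquad\beta>0. \tag{3.5}$$

With $w$ as in (1.2) this is the proximal IRL1. With $w\equiv1$ it is iterative soft thresholding with step size $1/\beta$.

**Corollary 3.2.** *Let $\{x^k\}$ be generated by (3.5), with either of these weights.*

*(1) Suppose that $x^k$ converges linearly to $x^*$, that $\ell$ is analytic near $x^*$, and that $\nabla^2\ell(x^*)\prec\beta I_n$. Then $\operatorname{sign}(x^k)$ is eventually constant.*

*(2) If $\ell(x)=\|Ax-b\|^2$, $w\equiv1$ and $\beta>2\|A\|^2$, then $\operatorname{sign}(x^k)$ is eventually constant for all $A$, $b$, $\lambda>0$ and $x^0$.*

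**Proof** Conditions (3.2) hold with $y^{k+1}=-\nabla\ell(x^k)-\beta(x^{k+1}-x^k)$. Define $E$ and $s_i$ from $y^*=-\nabla\ell(x^*)$, and let $\Sigma=\operatorname{diag}(s_i)_{i\in E}$. The proof of Lemma 3.1 gives (2.1) with $Q=\beta I_{|E|}$ and an analytic map $g$ for which

$$g'(0)=\beta I_{|E|}-\Sigma\,\nabla^2\ell(x^*)_{EE}\,\Sigma-\lambda\operatorname{diag}\big(w'(|x_i^*|)\big)_{i\in E}\succ0.$$

Thus (1) follows from Theorem 2.1.

In case (2), the iterates converge to a minimizer by [5]. The map $g$ is linear, so Lemma 2.4(2) with $a=0$, $P=0$ and $e=0$ shows that the convergence is linear. Now (1) applies. □

**Example 3.3.** *The bound on the step size cannot be enlarged.* Let $\beta=1$, $0<t\le1$ and

$$2A^TA=I_2-t\begin{pmatrix}-1/2&1/4\\1/4&0\end{pmatrix}.$$

Then $2\|A\|^2=1+t(1+\sqrt2)/4$, which can be arbitrarily close to $\beta$. Choose $b$ so that $x^*=(1,0)^T$ and $y^*=(\lambda,\lambda)^T$. For small $\delta>0$, soft thresholding acts on $x-x^*$ by

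$$(\delta,0)\ \mapsto\ (-t\delta/2,\ t\delta/4)\ \mapsto\ (5t^2\delta/16,\ 0).$$

The iterates converge linearly, and their support changes at every step.

**Remark 1.** In the truncated IRL1 of [4], only the coordinates in a fixed set $T$ are penalized. Minimizing over the other coordinates shows that $\{x_T^k\}$ is generated by (1.2) with data $\Pi A_T$ and $\Pi b$, where $\Pi$ is the orthogonal projector onto $(\operatorname{range}A_{T^C})^\perp$. Theorems 3.1 and 3.2 therefore apply to the penalized coordinates.

**Remark 2.** By Lemma 3.2 and the proof of Theorem 3.1, a convergent sequence generated by (1.2) can change its support infinitely often only if $\|x^{k+1}-x^*\|/\|x^k-x^*\|\to1$ and $u^k/\|u^k\|$ accumulates at a critical direction that is not strict. We neither exclude this possibility nor have an example of it. It resembles the oscillation problem for trajectories of analytic gradient flows at degenerate critical points; see [10].
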